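# Certifying Probabilistic Mechanisms by Spot Checks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Certified Probabilistic Mechanism (Bell, Goldwasser, Kim, and Watson, CRYPTO 2024) convinces a verifier that a released value was drawn from an agreed distribution, and reveals nothing else. The certificate, however, refers to a database of the curator's choosing. To tie it to the real data, the verifier can audit records with the people they describe. One expects every unaudited record to give the curator some influence over the output. *How many of the $n$ people must be audited so that the curator has no influence beyond the power to abort?* We determine this number.

1. A mechanism that ignores the order of its records can be certified with $q<n$ audits *if and only if* it is $\epsilon$-differentially private (DP) for $e^{-\epsilon}=1-q/n$. The equivalence holds with zero error given ideal commitments. For polynomial-time mechanisms it holds with negligible error, and negligible $\delta$, assuming collision-resistant hashing. Given ideal commitments, we also characterize arbitrary mechanisms, through a per-person, per-output privacy loss.
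2. We obtain sublinear protocols that have no proximity gap. With collision-resistant hashing, the verifier's time is proportional to the number of audits, random bits and output bits. For DP mechanisms in uniform NC, if hiding is not required, soundness holds against unbounded provers.
3. Assuming collision-resistant hashing, we certify $k$ adaptive arbitrary-predicate counting queries at total privacy $(\epsilon,\delta)$, for $\epsilon<1$ and negligible $\delta$. The curator proves only an expected $O(\epsilon/\sqrt{k\log(1/\delta)})$ fraction of its predicate evaluations, and the soundness error is negligible.

## 1 Introduction

When an institution publishes a statistic and calls it private, the public takes two things on faith: that the promised randomized algorithm was run, and that it was run on the real data. Bell, Goldwasser, Kim, and Watson [2] addressed the first with *Certified Probabilistic Mechanisms* (CPMs). Their soundness guarantee is strong. Up to negligible error, a cheating curator cannot raise the probability of any outcome. All it can do is move probability to the event that it is caught.

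**The Case of Forged Data.** This guarantee is relative to a committed database. The main construction of [2] assumes that the commitment is honest, and its extension ensures only that the committed database is well formed. A curator who commits to $n$ copies of Alice's record passes every check, and then publishes a certified "private" count that reveals her record. Luck et al. [19] demonstrate data-forging attacks on several certification systems, including proofs of private training.

The direct remedy is for all $n$ people to confirm their entries in the commitment, which is a heavy requirement. The cheap alternative is to ask $q$ of them at random. But then about $n/q$ forgeries go unnoticed with constant probability. For this reason, sublinear verification normally promises only that the answer is right for *some input close to* the true one [11, 26]. The prover keeps the choice among nearby inputs, and a CPM is supposed to deny it any such choice.

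**This Work.** We show that spot checks can give full CPM soundness with respect to the true data, and we identify the mechanisms for which they can. **The fraction of people who must be audited is determined by the mechanism's privacy loss.**

### 1.1 Our contributions

**Audited CPMs.** We add $n$ *owners* to the model of [2], each of whom knows only their own record. An owner does nothing unless the verifier audits them. An *audited CPM* (ACPM) for a mechanism $\mathsf M$ has the three properties of a CPM, now stated for the database $D$ that the owners hold.

- **Correctness:** *If everyone is honest, the verifier outputs a draw from $\mathsf M(D)$.*
- **Cheating-Prover Soundness:** *No prover makes any set of outputs more likely than it is under $\mathsf M(D)$.*
- **Cheating-Verifier Soundness (hiding):** *The verifier cannot bias the draw, and learns nothing except the draw.*

**Certification and Privacy.** None of these properties restricts what the output reveals. The mechanism that prints the whole database has an ACPM with $n$ audits. Yet for mechanisms that treat the records symmetrically, saving even one audit forces differential privacy [9], and every further audit saved forces a smaller $\epsilon$. Conversely, privacy is all that is needed. So DP, which is the property being certified in [2], is also what makes inexpensive certification possible.

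**Prior Work.** The certificates of [2] are relative to a commitment, and those of Biswas and Cormode [4] involve every client. Ngo and Kim [21] combine certified DP with a statistical validation of the committed database, which gives accuracy up to a tolerance.

The closest precursor of our upper bound is in mechanism design. Fotakis, Tzamos, and Zampetakis [12] show that particular voting rules, including an exponential mechanism, can verify a few agents in such a way that misreports have no effect on the outcome distribution. Their argument uses the algebraic form of those rules, and a trusted party runs the rule. We treat every mechanism, let an untrusted party run it, and prove a matching converse. To our knowledge the equivalence is new.

**Structure of Manuscript.** The introduction continues with an overview of the theorems and a discussion of related works. Section 2 contains preliminaries. Section 3 defines ACPMs and derives privacy from certification. Section 4 derives certification from privacy. Section 5 treats counting queries, and Section 6 treats unbounded provers.

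### 1.2 Technical Overview of Contributions

Write $\mathsf M(D)[y]$ for the probability that $\mathsf M(D)=y$. Suppose that $\mathsf M$ is $\epsilon$-DP, and that the verifier audits $q$ random owners, where $1-q/n=e^{-\epsilon}$. Let the curator commit to a database $D^*$ with $t$ forged records. Forgery multiplies the probability of an output by at most $e^{\epsilon t}$, and it survives the audit with probability at most $e^{-\epsilon t}$. Hence

$$\Pr[\text{accept and output } y]\;\le\; e^{-\epsilon t}\,\mathsf M(D^*)[y]\;\le\;\mathsf M(D)[y].$$

The two factors cancel for every $t$. A small forgery usually goes unnoticed, but it achieves nothing that the curator could not achieve by running $\mathsf M$ on the true data and sometimes aborting.

Our main theorem says that this simple cancellation accounts for every ACPM. Let $\epsilon_i(y)$ bound the privacy loss of owner $i$ when the output is $y$. Call $\mathsf M$ *$(q,\delta)$-budgeted* if, up to an additive $\delta$, it admits such bounds with $\sum_i(1-e^{-\epsilon_i(y)})\le q$ for every $y$ (Definition 3.2).

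**Theorem 1.** *Let $\mathsf M$ be any mechanism on $n$ records with finite range, and let $0\le q\le n$ be an integer.*

*(a) If $\mathsf M$ has an ACPM with $q$ audits and error $\eta$, then $\mathsf M$ is $(q,3\eta)$-budgeted. This holds whatever cryptography or data-independent setup the protocol uses.*

*(b) If $\mathsf M$ is $(q,\delta)$-budgeted, then given ideal commitments it has an ACPM with $q$ audits and error $n\delta$.*

For part (a), a prover that runs the honest code on a neighboring database is exposed only if the altered record is audited. So the chance of auditing an owner, given the output, must pay for that owner's privacy loss. Hiding makes these chances independent of the database, and they sum to at most $q$.

A mechanism is *anonymous* if its output distribution does not depend on the order of the records. Such a mechanism can spread its budget evenly.

**Corollary 1.** *Let $\mathsf M$ be anonymous, let $q<n$, and let $e^{-\epsilon}=1-q/n$. Given ideal commitments, $\mathsf M$ has a zero-error ACPM with $q$ audits if and only if it is $\epsilon$-DP. Thus, if $\epsilon^*\in[0,\infty]$ is its least pure-DP parameter, the number of audits it needs is exactly*
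$$\lceil n(1-e^{-\epsilon^*})\rceil .$$

Standard tools replace the ideal commitments. Throughout, $\mathrm{poly}(\lambda)$ is a fixed polynomial in the security parameter, independent of $n$ and of the mechanism.

**Theorem 2.** *Assume collision-resistant hashing. Let $\mathsf M$ be a polynomial-time $(\epsilon,\delta)$-DP mechanism with negligible $\delta$, which uses $\rho$ random bits and outputs $\ell$ bits. Then $\mathsf M$ has an ACPM with $q=\lceil n(1-e^{-\epsilon})\rceil$ audits and negligible error against efficient provers. The prover runs in polynomial time, and the verifier runs in time $(q+\rho+\ell)\cdot\mathrm{poly}(\lambda)$.*

For example, any efficiently computable integer statistic of sensitivity 1 can be certified with $q$ audits after adding Laplace noise of magnitude about $n/q$. Ten thousand audits certify a proportion with expected error about $0.01\%$, however large the population is. In the other direction, every accuracy lower bound for DP becomes a lower bound on audits for anonymous mechanisms.

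**Spot-Checking the Computation.** When $\epsilon$ is a constant, a constant fraction of the owners must be audited. But a budget spread over many queries leaves each *predicate evaluation* with a very small privacy loss. The cancellation then applies to the curator's computation, so few evaluations need a proof.

**Theorem 3.** *Assume collision-resistant hashing. Consider polynomially many counting queries, chosen adaptively by an efficient rule. Each is answered with efficiently samplable additive noise that is $(\epsilon_0,\mathrm{negl})$-DP, and the whole release is $(\epsilon,\mathrm{negl})$-DP. This release has an ACPM with negligible error against efficient provers, with the following costs.*

- ***Registration:*** *the prover commits to the database, and $\lceil n(1-e^{-\epsilon})\rceil$ owners are audited, once.*
- ***Each query:*** *the prover evaluates the query in the clear. It proves an expected $n(1-e^{-\epsilon_0})$ predicate evaluations, each with a logarithmic number of additions, and one noise sample.*

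With Laplace noise of scale $\alpha n$, this is at most $1/\alpha$ expected evaluations per query, independently of $n$. A generic proof covers all $n$ evaluations. The construction of [2] supports arbitrary predicates on $d$-bit records through $n\cdot2^d$ preprocessing proofs.

**Removing Cryptography.** If the verifier may see the records that it audits, no assumption is needed for shallow mechanisms.

**Theorem 4.** *Let $\mathsf M$ be an $(\epsilon,\delta)$-DP mechanism on $n$ records of $d$ bits, with $\epsilon>0$, computed in logspace-uniform NC. Let $q,\rho,\ell$ be as in Theorem 2. There is a protocol without hiding that is perfectly correct and has soundness error $n\delta+2^{-\lambda}$ against unbounded provers. Both parties run in polynomial time, the verifier reads at most $2q$ records, and the communication is $(\lambda^2nd/q+qd+\rho+\ell)\cdot\mathrm{polylog}(nd)$.*

For $\epsilon=n^{-1/2}$ and polylogarithmic $d,\rho,\ell,\lambda$, the reads and the communication are both $\widetilde O(\sqrt n)$.

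### 1.3 Discussion and Related Works

**Scope of the Guarantee.** As in [2], soundness concerns the distribution of the verifier's output. It does not stop a curator from aborting selectively or from leaking data through another channel. We assume a public roster of owners who respond when audited. For $\epsilon\ge1$ the saving in audits is at most a constant factor, and Corollary 1 shows that this is unavoidable.

**Sublinear Verification.** Approximate PCPs and interactive proofs of proximity [11, 26, 25] verify claims about an input close to the true one. Gouleakis, Tzamos, and Zampetakis [14] characterize, up to a constant factor, how many records must be verified to certify a function value approximately. Our sum tree follows a familiar pattern, used in proofs of proximity for Hamming weight [26] and in Honeycrisp [24]. We need a sharp bound on its survival probability at every error size.

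**Verifiable Private Learning.** Bell et al. [3] make private convex optimization cheaper to verify than to run. Ge et al. [13] study verification of private training with trusted hardware, where sampled checks are common. Du et al. [8] protect the *verifier's* samples with DP, which is a different goal.

**Other Views of Privacy.** Nissim, Smorodinsky, and Tennenholtz [22] offset the small gain from lying to a DP mechanism with a small penalty, which is similar in spirit to our cancellation. Our budgets combine ex-post [18] and personalized [16] privacy. Blanc, Pires, and Pitassi [5] derive DP from axioms for a privacy measure. Corollary 1 derives it from axioms for a proof system.

## 2 Preliminaries

**Notation.** A database is $D=(x_1,\dots,x_n)\in X^n$ with $X=\{0,1\}^d$. We write $\Delta(D,D')$ for the set of positions where two databases differ. They are *$i$-neighbors* if $\Delta(D,D')\subseteq\{i\}$, and *neighbors* if this holds for some $i$. Mechanisms have a finite range $Y$. We write $\mathsf M(D)[E]=\Pr[\mathsf M(D)\in E]$, and $\mathsf M(D;r)$ for the output on coins $r$. Total variation distance is denoted $TV$.

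In computational statements, all sizes are polynomially bounded in $\lambda$, and efficient adversaries are polynomial-size circuits. We let verifiers draw uniform integers and biased coins exactly. Simulating these with fair coins adds an exponentially small error.

**Definition 2.1** (Differential Privacy [9])**.** $\mathsf M$ is *$(\epsilon,\delta)$-DP* if $\mathsf M(D')[E]\le e^\epsilon\,\mathsf M(D)[E]+\delta$ for all neighbors $D,D'$ and all $E\subseteq Y$. When $\delta=0$ it is *$\epsilon$-DP*.

**Cryptographic Tools.** Both of the following exist if collision-resistant hash functions do.

**Fact 2.1** (Vector Commitments [15, 20])**.** *There is a scheme that commits to a vector of strings with a $\mathrm{poly}(\lambda)$-bit commitment, in time $\mathrm{poly}(\lambda)$ per committed bit. An opening of a $b$-bit entry is verified by a circuit of size $b\cdot\mathrm{poly}(\lambda)$. Commitments to any two vectors of the same format are statistically indistinguishable. No efficient adversary opens one entry to two values, except with negligible probability.*

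**Fact 2.2** (Arguments of Knowledge [7, 17, 1])**.** *Every NP relation has a perfectly complete argument with two properties.*

- *Statistical witness indistinguishability: the views of any verifier under two witnesses for the same statement are negligibly close.*
- *Knowledge soundness: for every polynomial size bound and inverse polynomial $\gamma$, there is a polynomial-time extractor. Given a prover of that size that convinces with probability at least $\gamma$, it finds a witness except with negligible probability.*

*In the* basic *version, both parties run in time $\mathrm{poly}(\lambda)$ times the size of the relation's circuit. In the* succinct *version, the prover runs in polynomial time, and the verifier, who first hashes the statement, runs in time $\mathrm{poly}(\lambda)$ times the length of the statement.*

## 3 Audited Certified Probabilistic Mechanisms

**Interactive Setting.** The Prover $\mathsf P$ holds $D$, owner $i$ holds $x_i$, and the Verifier $\mathsf V$ has no private input. The parties may use any trusted setup or ideal functionality that is initialized independently of $D$. Owner $i$ sends nothing to anyone until $\mathsf V$ *audits* it. After that it may exchange arbitrary private messages with both parties. In particular, an owner who signs or commits to their record counts as audited.

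Audits may be adaptive. The set $\mathbf S$ of audited owners is part of the Verifier's view. The protocol *makes $q$ audits* if $|\mathbf S|\le q$ in every honest run. The Prover announces an answer $\mathbf Q\in Y$, and the Verifier's $\mathbf{Output}$ is $\mathbf Q$ or $\perp$. The honest Prover replaces missing or malformed messages with defaults, so $\mathbf Q$ is always defined.

**Definition 3.1** (Audited CPM)**.** Such a protocol is an *ACPM for $\mathsf M$ with error $\eta$* if the following hold for every database $D$ held by honest owners.

- *Correctness:* In an honest run, $TV(\mathbf{Output},\mathsf M(D))\le\eta$.
- *Cheating-Verifier Soundness (hiding):* For every $\widetilde{\mathsf V}$ there is a randomized map $\mathsf{Sim}$, not depending on $D$, such that for $\mathbf y\leftarrow\mathsf M(D)$,
$$TV\big((\mathbf Q,\mathbf{View}_{\widetilde{\mathsf V}}),\,(\mathbf y,\mathsf{Sim}(\mathbf y))\big)\le\eta .$$
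- *Cheating-Prover Soundness:* For every $\widetilde{\mathsf P}$ and every $E\subseteq Y$,
$$\Pr[\mathbf{Output}\in E]\le\mathsf M(D)[E]+\eta .$$

The error is *negligible against efficient provers* if, for each efficient $\widetilde{\mathsf P}$, one negligible $\eta$ works for all $D$ and $E$. The set $E$ need not be efficiently recognizable.

**Remark 3.1** (Comparison with CPMs)**.** Let $\gamma_\perp=\Pr[\mathbf{Output}=\perp]$. Then
$$TV(\mathbf{Output},\mathsf M(D))=\gamma_\perp+\max_{E\subseteq Y}\big(\Pr[\mathbf{Output}\in E]-\mathsf M(D)[E]\big).$$
So cheating-prover soundness is the condition $TV\le\gamma_\perp+\eta$ of [2]. The dishonest-curator accuracy and privacy guarantees that [2] derives from this condition now hold for the owners' database.

### 3.1 Privacy Budgets

**Definition 3.2** (Budgeted Mechanism)**.** $\mathsf M$ is *$(q,\delta)$-budgeted* if there are weights $w_i(y)\in[0,1]$, with $\sum_iw_i(y)\le q$ for every $y$, such that for all $i$, all $i$-neighbors $D,D'$ and all $E\subseteq Y$,
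$$\sum_{y\in E}(1-w_i(y))\,\mathsf M(D')[y]\le\mathsf M(D)[E]+\delta. \tag{1}$$

In the notation of the introduction, $1-w_i(y)=e^{-\epsilon_i(y)}$.

**Lemma 3.1.** *If $\mathsf M$ is $(\epsilon,\delta)$-DP and $n(1-e^{-\epsilon})\le q\le n$, then $\mathsf M$ is $(q,\delta)$-budgeted with all weights equal to $q/n$. Conversely, if $\mathsf M$ is anonymous and $(q,\delta)$-budgeted with $q<n$, then it is $(\epsilon,e^\epsilon\delta)$-DP for $e^{-\epsilon}=1-q/n$.*

*Proof.* For the first claim, multiply the DP inequality by $1-q/n\le e^{-\epsilon}$.

For the second, let $D,D'$ be $j$-neighbors. Swapping positions $i$ and $j$ in both gives $i$-neighbors with the same two output distributions. So (1) holds for the pair $\mathsf M(D),\mathsf M(D')$ and *every* $i$. Averaging over $i$ gives $(1-q/n)\,\mathsf M(D')[E]\le\mathsf M(D)[E]+\delta$. □

### 3.2 Privacy from Certification

Write $\Pr_D$ for probability in an honest run on $D$.

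**Lemma 3.2.** *Suppose cheating-prover soundness holds with error $\eta$. For all $i$-neighbors $D,D'$ and all $E\subseteq Y$,*
$$\Pr\nolimits_{D'}[\mathbf{Output}\in E\ \wedge\ i\notin\mathbf S]\le\mathsf M(D)[E]+\eta .$$

*Proof.* Let the owners hold $D$, and let $\widetilde{\mathsf P}$ run the honest code on $D'$. Couple this run with an honest run on $D'$ by using the same coins everywhere. The only difference between them is the input of owner $i$, so they agree until that owner is audited. Whenever the event on the left occurs in the honest run, the cheating run therefore has the same output. Now apply soundness. □

This cheating prover is as efficient as the honest one. So the results of this section also apply to protocols that are sound only against efficient provers.

**Theorem 3.3** (restated Theorem 1(a))**.** *If $\mathsf M$ has an ACPM with $q$ audits and error $\eta$, then $\mathsf M$ is $(q,3\eta)$-budgeted.*

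*Proof.* Let $\mathsf{Sim}$ be the simulator for the honest Verifier. For a view $v$, let $S(v)$ be its audit set if that set has at most $q$ elements, and $\emptyset$ otherwise. On honest views, $S(v)=\mathbf S$. Define
$$w_i(y)=\Pr[i\in S(\mathsf{Sim}(y))].$$
Then $\sum_iw_i(y)\le q$ for every $y$. For $i$-neighbors $D,D'$ and $\mathbf y\leftarrow\mathsf M(D')$,
$$\begin{aligned}
\sum_{y\in E}(1-w_i(y))\,\mathsf M(D')[y]&=\Pr[\mathbf y\in E\wedge i\notin S(\mathsf{Sim}(\mathbf y))]\\
&\le\Pr\nolimits_{D'}[\mathbf Q\in E\wedge i\notin\mathbf S]+\eta\\
&\le\Pr\nolimits_{D'}[\mathbf{Output}\in E\wedge i\notin\mathbf S]+2\eta\\
&\le\mathsf M(D)[E]+3\eta .
\end{aligned}$$
The first inequality is hiding. The second holds because correctness bounds the probability of $\perp$ by $\eta$. The third is Lemma 3.2. □

Without hiding, soundness alone still forces an additive form of privacy.

**Theorem 3.4.** *Let $n\ge2$ and let $\mathsf M$ be anonymous. Suppose a protocol for $\mathsf M$ satisfies correctness and cheating-prover soundness with error $\eta$, and audits at most $q$ owners in expectation on every database. Then $\mathsf M$ is $\big(0,\frac{2q}{n-1}+4\eta\big)$-DP.*

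*Proof.* For $j$-neighbors $A,B$, correctness and Lemma 3.2 give
$$\mathsf M(A)[E]\le\Pr\nolimits_A[\mathbf{Output}\in E]+\eta\le\mathsf M(B)[E]+\Pr\nolimits_A[j\in\mathbf S]+2\eta .$$
Hence $TV(\mathsf M(A),\mathsf M(B))\le\Pr_A[j\in\mathbf S]+2\eta$.

By anonymity, it suffices to compare $D=(a,x_2,\dots,x_n)$ with $D'=(b,x_2,\dots,x_n)$. By averaging, some $j\ge2$ has
$$\Pr\nolimits_D[j\in\mathbf S]+\Pr\nolimits_{D'}[j\in\mathbf S]\le 2q/(n-1).$$
Overwrite position $j$ with $b$ in $D$, and with $a$ in $D'$. The two resulting databases are permutations of each other, so they have the same output distribution. The triangle inequality finishes the proof. □

**Remark 3.2** (The Role of Hiding)**.** The mechanism that outputs a uniformly random record is anonymous. It has a perfectly correct and sound protocol with one audit, in which the Verifier picks the owner. It is not $(\epsilon,\delta)$-DP for any finite $\epsilon$ and $\delta<1/n$. So Theorem 3.4 cannot be improved to a multiplicative guarantee. With hiding, the same mechanism needs all $n$ audits, by Theorem 3.3 and Lemma 3.1.

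## 4 Certification from Privacy

### 4.1 Sealed Protocols

We first make "ideal commitments" precise.

**Definition 4.1** (Sealed Protocol)**.** A *sealed protocol* is a fixed sequence of steps of the following kinds. Its *public transcript* consists of the announcements and challenges.

- *Seal:* $\mathsf P$ deposits a vector of strings, which $\mathsf V$ cannot see and $\mathsf P$ cannot change.
- *Announce:* $\mathsf P$ sends a public message.
- *Challenge:* $\mathsf V$ sends a message, drawn with fresh coins from a distribution determined by the public transcript.
- *Check:* $\mathsf V$ learns the value of a predicate of some sealed entries.
- *Audit:* Owner $i$ is shown entry $i$ of the first sealed vector, and tells $\mathsf V$ whether it equals $x_i$.

The formats, the predicates, the entries they read and the audited owners are all determined by the public transcript. The Verifier accepts if every check and audit passes. We require that the honest Prover passes them all, whatever the challenges are. A cheating Verifier may choose its challenges and audits arbitrarily.

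### 4.2 Spot-Check Construction

We need two lemmas. The first is group privacy for budgets.

**Lemma 4.1.** *If (1) holds, then for all databases $D,D^*$ and all $E\subseteq Y$,*
$$\sum_{y\in E}\mathsf M(D^*)[y]\prod_{i\in\Delta(D,D^*)}(1-w_i(y))\le\mathsf M(D)[E]+n\delta .$$

*Proof.* Every $g:Y\to[0,1]$ is an average of indicator functions. So (1) implies, for $i$-neighbors $A,B$,
$$\sum_yg(y)(1-w_i(y))\,\mathsf M(B)[y]\le\sum_yg(y)\,\mathsf M(A)[y]+\delta .$$
Let $\Delta(D,D^*)=\{i_1,\dots,i_t\}$. Let $D_j$ be $D$ with positions $i_1,\dots,i_j$ taken from $D^*$, and let $g_j=\mathbf 1_E\cdot\prod_{l\le j}(1-w_{i_l})$. Taking $g=g_{j-1}$ gives
$$\sum_yg_j(y)\,\mathsf M(D_j)[y]\le\sum_yg_{j-1}(y)\,\mathsf M(D_{j-1})[y]+\delta .$$
Chain these $t\le n$ inequalities. □

The second turns weights into a set of bounded size. It is Srinivasan's dependent rounding [27], and we include the short proof.

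**Lemma 4.2.** *Let $w\in[0,1]^n$ satisfy $\sum_iw_i\le q$ for an integer $q$. There is a random set $\mathbf S$ of size at most $q$ such that $\Pr[\mathbf S\cap T=\emptyset]\le\prod_{i\in T}(1-w_i)$ for every $T\subseteq[n]$. If all weights equal $q/n$, a uniformly random $q$-subset works.*

*Proof.* While two coordinates $i,j$ are fractional, add $\tau$ to $w_i$ and subtract $\tau$ from $w_j$. Here $\tau$ has mean zero and is supported on the two extreme values that keep $w$ in $[0,1]^n$. This preserves the sum and makes a coordinate integral. As a function of $\tau$, the product $\prod_{l\in T}(1-w_l)$ is affine, or quadratic with a nonpositive leading coefficient. So its expectation does not increase.

If one fractional coordinate remains, round it to 1 with probability equal to its value. The final vector indicates a set $\mathbf S$ of size at most $q$, and the final product indicates the event $\mathbf S\cap T=\emptyset$.

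A uniform $q$-subset never misses a set of size $t>n-q$. It misses a set of size $t\le n-q$ with probability $\prod_{j<t}\frac{n-q-j}{n-j}\le(1-q/n)^t$. □

**Construction 4.1.** Let $\mathsf M$ be $(q,\delta)$-budgeted with weights $w$. We write its coins as a bit string. For a mechanism with arbitrary real probabilities, use coins in $[0,1)$ and addition modulo 1.

1. $\mathsf P$ seals $D$, and then seals uniform coins $r_{\mathsf P}$. Call the values actually sealed $D^*$ and $r^*$.
2. $\mathsf V$ sends uniform coins $r_{\mathsf V}$.
3. $\mathsf P$ announces $y=\mathsf M(D;r_{\mathsf P}\oplus r_{\mathsf V})$.
4. $\mathsf V$ checks that $y=\mathsf M(D^*;r^*\oplus r_{\mathsf V})$.
5. $\mathsf V$ draws and sends $\mathbf S$ as in Lemma 4.2 for the weights $w(y)$, and audits the owners in $\mathbf S$. It outputs $y$ if everything passed, and $\perp$ otherwise.

Steps 1–4 are the usual coin flipping into a well [6, 2].

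**Theorem 4.3** (restated Theorem 1(b))**.** *Construction 4.1 makes $q$ audits. It is perfectly correct and perfectly hiding, and has soundness error $n\delta$ against unbounded provers.*

*Proof.* **Correctness and hiding:** The Verifier chooses $r_{\mathsf V}$ with no information about $r_{\mathsf P}$. So $y$ is distributed as $\mathsf M(D)$, independently of the Verifier's coins. Every check and audit passes. The view is therefore a function of those coins and $y$.

**Cheating-prover soundness:** Condition on $D^*$ and $r^*$. Then $r^*\oplus r_{\mathsf V}$ is uniform, and the only announcement that passes Step 4 is distributed as $\mathsf M(D^*)$. Step 5 passes only if $\mathbf S$ misses $\Delta(D,D^*)$. By Lemma 4.2 and then Lemma 4.1,
$$\Pr[\mathbf{Output}\in E]\le\sum_{y\in E}\mathsf M(D^*)[y]\prod_{i\in\Delta(D,D^*)}(1-w_i(y))\le\mathsf M(D)[E]+n\delta .\qquad\square$$

*Proof of Corollary 1.* Combine Theorems 3.3 and 4.3 with Lemma 3.1, taking $\eta=\delta=0$. For the formula, note that $n$ audits always suffice, since all weights can then be 1. □

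### 4.3 Efficient Verification from Collision-Resistant Hashing

To *compile* a sealed protocol, make three replacements.

- A seal becomes a vector commitment.
- A check becomes an argument of knowledge of valid openings, of the entries read, whose values satisfy the predicate.
- In an audit of $i$, both parties send owner $i$ the first commitment, and $\mathsf P$ privately sends the opening of entry $i$. The owner approves if the two copies agree and the entry opens to $x_i$.

**Lemma 4.4.** *Consider a sealed protocol with polynomial-time honest parties and predicates, and its compiled version.*

*(i) For every efficient $\widetilde{\mathsf P}$, every inverse polynomial $\gamma$, all large $\lambda$ and every $D$, there is a prover $\mathsf P^*$ for the sealed protocol such that, for every set $T$ of public transcripts,*
$$\Pr[\widetilde{\mathsf P}\text{ is accepted with transcript in }T]\le\Pr[\mathsf P^*\text{ is accepted with transcript in }T]+\gamma .$$

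*(ii) For every verifier in the compiled protocol, some verifier in the sealed protocol, not depending on $D$, reproduces its view jointly with the announcements, up to negligible statistical distance.*

The proof is in Appendix A.

**Theorem 4.5** (restated Theorem 2)**.** *Assume collision-resistant hashing. A polynomial-time $(\epsilon,\mathrm{negl})$-DP mechanism has an ACPM with $q=\lceil n(1-e^{-\epsilon})\rceil$ audits and negligible error against efficient provers. The Prover runs in polynomial time, the Verifier in time $(q+\rho+\ell)\cdot\mathrm{poly}(\lambda)$, and each audited owner in time $d\cdot\mathrm{poly}(\lambda)$.*

*Proof.* Compile Construction 4.1, using weights $q/n$, a uniform $q$-subset and the succinct argument. Correctness is preserved, and hiding follows from Lemma 4.4(ii). By Theorem 4.3 and Lemma 4.4(i), the soundness error is at most $n\delta+\gamma$ for every inverse polynomial $\gamma$ and all large $\lambda$. Hence it is negligible.

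The statement being argued consists of two commitments, $r_{\mathsf V}$ and $y$. An audit costs the Verifier one short message, and costs the owner one opening. This gives the running times. □

When $e^{-\epsilon}=1-q/n$ and $q<n$, we have $e^\epsilon\le n$. So Theorem 3.3 and Lemma 3.1 turn negligible error into negligible $\delta$, and we obtain the computational form of the equivalence.

**Corollary 4.5.1.** *Assume collision-resistant hashing. For $q<n$, a polynomial-time anonymous mechanism has a polynomial-time ACPM with $q$ audits and negligible error against efficient provers if and only if it is $\big(\ln\frac n{n-q},\mathrm{negl}\big)$-DP.*

**Remark 4.1** (Colluding Owners)**.** Suppose the owners in a fixed set $C$ approve anything. In the proof of Theorem 4.3, replace $D$ by the database that agrees with $D^*$ on $C$ and with $D$ elsewhere. The same bound holds. So colluding owners can choose their own records, and gain nothing more.

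## 5 Answering Counting Queries with Few Proofs

For a predicate $f:X\to\{0,1\}$, given by a circuit of size $|f|\ge d$, let $f(D)=\sum_if(x_i)$. Let $\mathbf Z=Z(r)$ be integer noise sampled by a circuit of size $|Z|$. We assume that adding $\mathbf Z$ to a count is $(\epsilon_0,\delta_0)$-DP, with $\epsilon_0>0$ and $\delta_0$ negligible. Binomial noise, as in [2], and discrete Laplace noise sampled to negligible precision both qualify.

Put $p=1-e^{-\epsilon_0}$. Apply Lemma 4.1, with all weights equal to $p$, to the noisy sum of $n$ bits. For $c,v\in\{0,\dots,n\}$ this gives
$$(1-p)^{|c-v|}\Pr[c+\mathbf Z\in E]\le\Pr[v+\mathbf Z\in E]+n\delta_0. \tag{2}$$
So we need a test that a count which is wrong by $e$ survives with probability at most $(1-p)^{|e|}$. To avoid committing to all $n$ predicate values, we expand a sum tree only where the Verifier looks.

Fix a balanced binary tree with leaf set $[n]$. Let $|u|$ be the number of leaves below a node $u$.

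**Construction 5.1.**

*Registration Phase:* $\mathsf P$ seals $D$. Call the sealed database $D^*$. Then $\mathsf V$ audits $q$ uniformly random owners.

*Querying Phase, on predicate $f$:*

1. $\mathsf P$ seals $c_{\rm root}=f(D)$ and fresh coins $r^*$. $\mathsf V$ sends $r_{\mathsf V}$. $\mathsf P$ announces $y=c_{\rm root}+Z(r^*\oplus r_{\mathsf V})$.
2. Each leaf is *marked* independently with probability $p$. A node is *live* if there is a marked leaf below it. $\mathsf V$ reveals whether the root is live.
3. The parties descend one level at a time. For each live internal node, $\mathsf P$ seals the counts $c_a,c_b$ of $f$ below its children $a,b$. Then $\mathsf V$ reveals which of those children are live.
4. $\mathsf V$ checks that:
   - the equation in Step 1 holds;
   - every sealed count $c_u$ lies in $\{0,\dots,|u|\}$;
   - $c_u=c_a+c_b$ at every live internal node;
   - $c_i=f(x_i^*)$ at every marked leaf.

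The Verifier does not draw the marks in advance. It samples each reply from its conditional distribution, which depends only on subtree sizes. Its messages are therefore challenges in the sense of Definition 4.1.

**Lemma 5.1.** *Condition on any history through Step 1. Every prover passes Step 4 with probability at most $(1-p)^{|c_{\rm root}-f(D^*)|}$.*

*Proof.* If the root count is out of range, the check fails. Otherwise we may assume that the prover always respects the range and sum conditions, since a violation fails and a legal split always exists.

Let $e_u$ be $c_u$ minus the true count of $f$ on $D^*$ below $u$. Then $|e_u|\le|u|$, and $e_u=e_a+e_b$. Put $s=1-p$ and
$$\phi_u=\frac{s^{|e_u|}-s^{|u|}}{1-s^{|u|}}\in[0,1].$$
Let $\psi_u$ equal $\phi_u$ if $u$ is live, and 1 otherwise. If $e_u$ is fixed and the marks are unconditioned, then
$$\mathbb E[\psi_u]=s^{|u|}+(1-s^{|u|})\,\phi_u=s^{|e_u|}. \tag{3}$$

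After each reply of the Verifier, let $\Phi$ be the product of $\phi_u$ over the nodes that are known to be live and have not been expanded. This includes the live leaves already reached. By (3), the first value of $\Phi$ has expectation $s^{|e_{\rm root}|}$.

Consider a live node $u$ whose children's counts have just been sealed. Under unconditioned marks, $\mathbb E[\psi_a\psi_b]=s^{|e_a|+|e_b|}$. The event that $u$ is not live contributes $s^{|u|}$ to this expectation. The history reveals nothing about the marks below $u$ except that $u$ is live. Thus the factor that replaces $\phi_u$ has conditional expectation
$$\frac{s^{|e_a|+|e_b|}-s^{|u|}}{1-s^{|u|}}\le\phi_u,$$
because $|e_a|+|e_b|\ge|e_u|$.

The replies at different nodes of a level are conditionally independent, so $\Phi$ is a nonnegative supermartingale. If Step 4 passes, every marked leaf has $e_i=0$, and the final value of $\Phi$ is 1. Markov's inequality gives the claim. □

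An *analyst* $\mathsf A$ is a deterministic polynomial-time rule that chooses each of $k$ predicates from the earlier answers. Let $\mathsf M_{\mathsf A}(D)$ be the resulting list of noisy answers. The Registration Phase does not depend on $\mathsf A$. Note that $\mathsf A$ does not look at the audit set.

**Theorem 5.2** (restated Theorem 3)**.** *Assume collision-resistant hashing. Suppose $\mathsf M_{\mathsf A}$ is $(\epsilon,\delta)$-DP with $\delta$ negligible, and let $q=\lceil n(1-e^{-\epsilon})\rceil$. Then the compiled Construction 5.1 is an ACPM for $\mathsf M_{\mathsf A}$ with $q$ audits and negligible error against efficient provers.*

*Registration costs the Prover $nd\cdot\mathrm{poly}(\lambda)$. Apart from the Prover's plain evaluation of $f$ and its partial sums, a query costs each party $(|Z|+pn|f|)\cdot\mathrm{poly}(\lambda)$ in expectation.*

*Proof.* We analyze the sealed protocol and then apply Lemma 4.4.

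**Correctness and hiding:** As in Theorem 4.3, each noise sample is fresh and independent of the Verifier's coins, and all checks pass. The view is a function of those coins and the answers.

**Cheating-prover soundness:** Condition on $D^*$ and on any history before a query $f$. The root count is sealed before $r_{\mathsf V}$ is drawn. By Lemma 5.1 and (2), for every $[0,1]$-valued function $g$,
$$\mathbb E\big[g(y)\cdot\mathbf 1[\text{Step 4 passes}]\big]\le\mathbb E[g(f(D^*)+\mathbf Z)]+n\delta_0. \tag{4}$$

Fix a set $E$ of answer lists. Let $g_j(y_1,\dots,y_j)$ be the probability of ending in $E$ when the remaining queries are answered honestly on $D^*$. We claim that after any history with these $j$ answers, the probability of passing all remaining checks and ending in $E$ is at most $g_j+(k-j)n\delta_0$. This is clear for $j=k$. Applying (4) with $g=g_j(y_1,\dots,y_{j-1},\cdot)$ takes the claim from $j$ to $j-1$.

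So, whatever happened at registration, the querying phases succeed and end in $E$ with probability at most $\mathsf M_{\mathsf A}(D^*)[E]+kn\delta_0$. Registration passes with probability at most $(1-q/n)^t$, where $t=|\Delta(D,D^*)|$. By Lemmas 3.1 and 4.1,
$$\Pr[\mathbf{Output}\in E]\le(1-q/n)^t\,\mathsf M_{\mathsf A}(D^*)[E]+kn\delta_0\le\mathsf M_{\mathsf A}(D)[E]+n\delta+kn\delta_0 .$$

**Cost:** With $m$ marked leaves, $O(1+m\log n)$ counts are sealed. The check, together with its openings, has circuit size $(|Z|+m|f|)\cdot\mathrm{poly}(\lambda)$. Use the basic argument of Fact 2.2, and note that $\mathbb E[m]=pn$. □

**Complexity Analysis.** For $\epsilon<1$, advanced composition [10] allows $\epsilon_0=\Theta(\epsilon/\sqrt{k\log(1/\delta)})$. Since $p\le\epsilon_0$, the Prover proves an expected $O(\epsilon n\sqrt{k/\log(1/\delta)})$ of its $nk$ predicate evaluations.

The per-query rate is optimal up to a constant for protocols that learn about the bits $f(x_i)$ only by inspecting them one at a time. Discrete Laplace noise has $TV(\mathbf Z,\mathbf Z+1)=p/(2-p)\ge p/2$. Treating the bits as records, Theorem 3.4 shows that $p(n-1)/4-\mathrm{negl}$ expected inspections are necessary, even without hiding.

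## 6 Soundness Against Unbounded Provers

We use the following interactive proof of proximity.

**Theorem 6.1** ([25], improving [26])**.** *Let $L$ be a language of pairs $(z,x)$ in logspace-uniform NC, where $x\in\{0,1\}^N$ and $z$ has length polynomial in $N$. For each $1\le R<N$, $L$ has a perfectly complete interactive proof with polynomial-time parties. The verifier reads $z$ and $(N/R)\cdot\mathrm{polylog}\,N$ bits of $x$, and the communication is $R\cdot\mathrm{polylog}\,N$. If no $x'$ within Hamming distance $R$ of $x$ has $(z,x')\in L$, the verifier accepts with probability at most $1/2$.*

Used alone, this would let the prover choose a nearby database *after* seeing the coins and the audit set. A short checksum, a device used for batch verification in [23], forces it to choose first.

View $D$ as a string of $N=nd$ bits, and fix a prime $P$ with $N<P\le2N$. Define
$$\mathrm{syn}(x)=\Big(\sum_{j=1}^Nx_j\,j^a\bmod P\Big)_{a=0,\dots,2R-1}.$$
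Two strings at distance at most $2R$ with the same checksum are equal, because any set of at most $2R$ columns of this Vandermonde matrix is linearly independent.

**Construction 6.1.**

1. $\mathsf P$ sends $\sigma=\mathrm{syn}(D)$.
2. $\mathsf V$ sends uniform coins $r$ and a uniform $q$-subset $\mathbf S$, and reads the records $D_{\mathbf S}$.
3. $\mathsf P$ announces $y=\mathsf M(D;r)$.
4. The parties run Theorem 6.1 on $x=D$, $\lambda$ times in sequence, for the claim that $\mathrm{syn}(x)=\sigma$, that $\mathsf M(x;r)=y$, and that $x$ has the records $D_{\mathbf S}$ at positions $\mathbf S$. $\mathsf V$ outputs $y$ if all runs accept, and $\perp$ otherwise.

*Proof of Theorem 4.* The claim in Step 4 is in logspace-uniform NC, and correctness is immediate.

At most one database $D^*$ within $R$ bits of $D$ has checksum $\sigma$. It is determined before $r$ and $\mathbf S$ are drawn. Except with probability $2^{-\lambda}$, acceptance implies that $D^*$ exists, that $y=\mathsf M(D^*;r)$, and that $\mathbf S$ misses $\Delta(D,D^*)$. Since $r$ and $\mathbf S$ are independent, Lemmas 3.1, 4.1 and 4.2 give
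$$\Pr[\mathbf{Output}\in E]\le\mathsf M(D)[E]+n\delta+2^{-\lambda}.$$

Choose $R=(\lambda N/q)\cdot\mathrm{polylog}\,N$, large enough that Step 4 reads at most $q$ bits in total. The communication is then $(\lambda R+q+\rho+\ell)\cdot\mathrm{polylog}\,N$, which is within the stated bound. If this choice gives $R\ge N$, the Prover instead sends its whole database in Step 1, and the Verifier checks Step 4 directly. □

## A Compiling Sealed Protocols

*Proof of Lemma 4.4.* **Part (i).** A statistically hiding commitment does not determine its contents, so we must first decide what $\widetilde{\mathsf P}$ has sealed.

Let $m$ be the number of checks, and put $\gamma'=\gamma/(2m+2)$. Run the compiled protocol to the end, even if a check or audit fails. Just before each argument, run the extractor with threshold $\gamma'$ on a *copy* of the prover, using independent coins. This experiment is efficient, and the extractions do not affect the main run.

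A value is *exhibited* for a committed entry $a$ if a valid opening to that value is found by an extractor or sent to an owner. Let $W_a$ be the first value exhibited, or $\perp$ if there is none. Let $\tau$ be the state of the main run just after the commitment containing $a$ is sent. For $z\ne\perp$, put $\pi_z=\Pr[W_a=z\mid\tau]$. Let $z_a$ maximize $\pi_z$, and put $\pi=\sum_z\pi_z$.

Two independent continuations from $\tau$ give different values of $W_a$, neither of them $\perp$, with probability
$$\pi^2-\sum_z\pi_z^2\;\ge\;\pi(\pi-\pi_{z_a})\;\ge\;(\pi-\pi_{z_a})^2 .$$
Running two continuations is an efficient attack on binding, so the expectation of the left side over $\tau$ is negligible. By Jensen's inequality,
$$\Pr[W_a\notin\{\perp,z_a\}]=\mathbb E[\pi-\pi_{z_a}]$$
is negligible too. Binding also makes it negligibly likely that a single run exhibits two values for $a$. These bounds are uniform in $a$ and $D$, because the worst choice can be given to the attacker as advice. By a union bound over the polynomially many entries, every exhibited value equals the corresponding $z_a$, except with negligible probability.

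Next, a given argument is accepted while its extractor fails with probability at most $\gamma'+\mathrm{negl}$. Indeed, given the prover's state, either acceptance has probability below $\gamma'$, or extraction fails with negligible probability. Therefore, except with probability $m\gamma'+\mathrm{negl}\le\gamma$, acceptance implies that the values $z_a$ satisfy every check and every audit.

The unbounded prover $\mathsf P^*$ simulates the setup, $\widetilde{\mathsf P}$ and the argument verifiers internally. It relays the announcements and challenges. When $\widetilde{\mathsf P}$ commits, $\mathsf P^*$ seals the values $z_a$. It can compute them, because the sealed Verifier keeps no secret state that affects later messages. The public transcript and the values $z_a$ have the same joint distribution as in the experiment above, which proves (i).

**Part (ii).** The honest Prover passes every check, so every statement it argues is true. We make three changes to its interaction with an arbitrary verifier.

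1. In each argument, use the lexicographically first witness for the statement. By statistical witness indistinguishability, the joint distribution of the view and the announcements changes negligibly.
2. Let an audited owner approve exactly when the verifier forwards the Prover's commitment unchanged. This changes nothing.
3. Replace each commitment by a commitment to zeros, and send default messages in any argument whose statement has no witness. After the first two changes, the randomness of a commitment is used nowhere else. So statistical hiding makes this change negligible.

The final experiment depends on the Prover only through its announcements. An unbounded verifier in the sealed protocol can therefore carry it out. □
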